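# Which and How Many Subgraph Counts Test a Network Sample at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent networks on $n$ nodes, all drawn from one kernel, and test whether that kernel is a given $f$, bounded away from $0$ and $1$. With $n$ fixed, call a list of averaged statistics *rate optimal* if, against every alternative kernel, its test needs no more networks than the likelihood ratio test, up to a factor that does not depend on the alternative. We prove that rate optimal lists of length polynomial in $n$ exist if and only if $f$ is a blockmodel. With $q$ blocks, the least length is $n^q/(q!\,|\mathrm{Aut}f|)+O(n^{q-1})$, and counts of cliques with boundedly many extra nodes attain this asymptotic. Every other $f$ requires at least $e^{\sqrt n}$ statistics for large $n$. For the Erdős–Rényi model and $n\ge4$, the least length is exactly $n$, attained by the cliques and the square. For blockmodels with $n$ large in terms of $q$, the transition is abrupt. Where the likelihood ratio test needs $N$ networks, two statistics need $O(N^2)$, and every list below the least length needs order $N^2$ or more against some alternatives. Finally, for $n\geq4$, the centered counts that respond at first order to departures from the Erdős–Rényi model are exactly those of connected graphs of Hermitian minimum rank at most two.

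## 1 Introduction

We study which subgraphs must be counted, and how many, for a test on a network sample to detect every departure from a null model about as early as any test can.

The question comes from Maugis, Olhede, Priebe and Wolfe (2020). They observe many networks of bounded size and compare average subgraph counts with their expectations under a kernel, using in practice the edge, the triangle and the square. They point out that nothing guarantees that a given choice of subgraphs separates the null from the truth, or says how many subgraphs would. Counting all subgraphs of an $n$-node network loses nothing, but there are $2^{(1/2+o(1))n^2}$ of them.

Two lines of research bear on this question. The first is finite forcibility. The edge and the square identify the Erdős–Rényi model (Chung et al., 1989); see Grübel (2026) for the link to testing. Finitely many subgraphs identify a blockmodel (Lovász and Sós, 2008), and with $q\geq2$ blocks those on at most $4q^2-q$ nodes suffice (Grzesik et al., 2024). Shu et al. (2026) show that the gradients of subgraph densities span a finite dimensional space only at blockmodels. These results concern identification, and do not compare sample sizes with that of the best test. The second line selects subgraphs for testing one large network, where stars and short cycles are prominent (Gao and Lafferty, 2017; Jin et al., 2021; Bangachev and Bresler, 2025). There, the signal in a count is weighted by a power of the number of nodes, which makes it a different problem.

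We compare a test based on averages with the likelihood ratio test that knows the alternative, uniformly over all alternative kernels. For nulls bounded away from $0$ and $1$, we obtain a dichotomy. A blockmodel with $q$ blocks needs order $n^q$ averages, and we find the leading constant. Every other null, including dot-product models that are not blockmodels, needs at least $e^{\sqrt n}$ for large $n$. Below these thresholds, the required number of networks is at least squared against some alternatives.

One mechanism drives these results. Near any such null there are kernels that move a chosen clique density by $\varepsilon$, while moving all densities of graphs free of that clique by only $O(\varepsilon^2)$. The perturbation can be localized anywhere in the latent space, and an optimal test must watch all the resulting directions. At a blockmodel we prove a converse: one further statistic controls everything else.

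Section 2 introduces rate optimality and the clique perturbations. Section 3 treats the Erdős–Rényi null and Section 4 general nulls. Section 5 returns to the edge, triangle and square, and Section 6 discusses limitations. Proofs not given in the text are in the Appendix.

## 2 Subgraph Counts and Sample Size

All graphs are simple. We write $K_k$, $C_k$ and $P_k$ for the clique, cycle and path on $k$ nodes. Let $\mathcal H_n$ be the set of unlabeled graphs with between $2$ and $n$ nodes, none of them isolated.

**Definition 1 (Kernels and blockmodels).** A *kernel* is a symmetric measurable $f:[0,1]^2\to[0,1]$. It is *interior* if $\eta\le f\le1-\eta$ for some $\eta>0$. The random graph $G_n(f)$ gives its nodes independent uniform features $x_u$ and joins each pair $uv$, conditionally independently, with probability $f(x_u,x_v)$.

A kernel is a *blockmodel with $q$ blocks* if $f=B_{ij}$ almost everywhere on $I_i\times I_j$, where $I_1,\dots,I_q$ partition $[0,1]$ into sets of measures $\pi_i>0$ and the rows of $B$ are distinct. We write $\mathrm{Aut}f$ for the group of permutations of the blocks that preserve $\pi$ and $B$.

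Features may equally be drawn from any standard probability space. For a bounded symmetric function $h$, set
$$\mu_F(h)=\int\prod_{uv\in F}h(x_u,x_v)\prod_{u\in F}dx_u .$$
The number $X_F(G)$ of copies of $F$ in $G\sim G_n(g)$ has mean $X_F(K_n)\mu_F(g)$.

Fix $n$ and an interior null $f$. We observe independent $G_1,\dots,G_N\sim G_n(g)$. Put
$$\Delta(g)=\big(\mu_F(g)-\mu_F(f)\big)_{F\in\mathcal H_n},\qquad D(g)=\|\Delta(g)\|_\infty .$$
A *summary of length $m$* is a map $T$ from graphs on $n$ nodes to $\mathbb R^m$. Any function of a graph is a multilinear polynomial in its edge indicators, so $\mathbb E_gT-\mathbb E_fT=A_T\Delta(g)$ for a matrix $A_T$. Conversely, every matrix arises from linear combinations of counts. Put $D_T(g)=\|A_T\Delta(g)\|$.

Let $\bar T$ be the sample average of $T$, and $\Sigma^+$ the pseudo-inverse of its single-network covariance under the null. The *Mahalanobis test* rejects when $N(\bar T-\mathbb E_fT)^\top\Sigma^+(\bar T-\mathbb E_fT)$ exceeds the $\chi^2$ quantile of a fixed level $\alpha\in(0,1)$. This is the test of Maugis et al. (2020). Since $T$ is bounded, its calibration needs no restriction on the sizes of the subgraphs.

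Unless stated otherwise, constants may depend on $n$, $f$ and $T$, but never on $g$ or $\varepsilon$.

**Definition 2 (Rate optimality).** A summary *achieves exponent $r$* if $D_T(g)\ge cD(g)^r$ for some $c>0$ and all kernels $g$. It is *rate optimal* if it achieves exponent $1$. It *loses a square* if there are kernels $g_\varepsilon$ with $D(g_\varepsilon)\asymp\varepsilon$ and $D_T(g_\varepsilon)=O(\varepsilon^2)$ as $\varepsilon\to0$. We write $d_n(f)$ for the least length of a rate optimal summary.

**Proposition 1 (Sample sizes).** *Let $f$ be interior, and consider sample sizes $N_j\to\infty$ and kernels $g_j$.*

*(a) Some tests of asymptotic level $\alpha$ have power tending to one if and only if $N_jD(g_j)^2\to\infty$.*

*(b) The power of the Mahalanobis test tends to one if $N_jD_T(g_j)^2\to\infty$. Its upper limit is below one if $N_jD_T(g_j)^2\to0$.*

*(c) If $T$ is integer valued, $D(g_j)\to0$ and $N_jD_T(g_j)^2\to0$, then power minus size tends to zero for every test based on $\bar T$.*

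*In particular, $T$ is rate optimal if and only if its Mahalanobis test is consistent along every sequence $(N_j,g_j)$ along which some test is.*

Thus exponent $r$ means that $O(N^r)$ networks suffice wherever the best test needs $N$. We now describe the perturbations that a rate optimal summary has to see.

**Definition 3 (Clique directions).** For $k\ge1$ and bounded measurable $a:[0,1]\to\mathbb R$, with $\int a=0$ when $k=1$, set
$$\ell_{k,a}(F)=\sum_{Q}\int\prod_{u\in Q}a(x_u)\prod_{uv\in F,\ \{u,v\}\not\subset Q}f(x_u,x_v)\prod_{u\in F}dx_u ,$$
where $Q$ runs over the node sets of the $k$-cliques of $F$. Let $\mathcal L_n(f)\subset\mathbb R^{\mathcal H_n}$ be the span of these vectors. Also set $\ell_\wedge(F)=\sum\mu_{F-e-e'}(f)$, summing over unordered pairs of distinct edges $e,e'$ that share a node.

None of these quantities changes when isolated nodes are added to $F$.

**Proposition 2 (Clique directions are attained).** *Let $f$ be interior, $v\in\mathcal L_n(f)$ and $b\ge0$. There are $\kappa>0$ and kernels $g_\varepsilon$ such that*
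$$\Delta(g_\varepsilon)=\kappa\varepsilon\,(v+b\,\ell_\wedge)+O(\varepsilon^2).$$
*Consequently, every summary of length less than $\dim(\mathcal L_n(f)+\mathbb R\ell_\wedge)$ loses a square.*

The proof uses rapidly oscillating quadratic phases. Quadratic forms were used to produce unusual clique densities by Thomason (1989), over finite fields.

## 3 The simple case: The Erdős–Rényi null

Here $f\equiv p\in(0,1)$. The *centered count* of $F$ is the average of $\prod_{uv\in F'}(1_{\{uv\in G\}}-p)$ over the copies $F'$ of $F$ in $K_n$. Its mean is $\mu_F(g-p)$.

**Theorem 1 (Cliques and the square).** *Let $f\equiv p\in(0,1)$ and $n\ge4$.*

*(a) The counts of $K_2,K_3,\dots,K_n$ and $C_4$ are rate optimal, and every shorter summary loses a square. Hence $d_n(f)=n$.*

*(b) The counts of $K_2$ and $C_4$ achieve exponent $2$.*

*(c) The centered counts of $\mathcal F\subset\mathcal H_n$ are rate optimal if and only if $\mathcal F$ contains $K_2,\dots,K_n$, $P_3$ and $C_4$.*

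Other centered counts can still affect the limiting power. Call $F$ *responsive* if there are $c>0$ and kernels $g_j$ with $0<D(g_j)\to0$ and $|\mu_F(g_j-p)|\ge cD(g_j)$. These are the graphs whose centered count can shift by order $N^{-1/2}$ at the detection boundary $D\asymp N^{-1/2}$.

**Theorem 2 (Responsive subgraphs).** *Let $f\equiv p\in(0,1)$, $n\ge4$ and $F\in\mathcal H_n$. The following are equivalent.*

*(i) $F$ is responsive.*

*(ii) $F$ is connected, and each component of its complement is complete or complete bipartite.*

*(iii) $F$ is connected, and some Hermitian matrix of rank at most two has its nonzero off-diagonal entries exactly on the edges of $F$.*

*When these fail, $\mu_F(g-p)=O(D(g)^{5/4})$.*

For instance, the only responsive cycles are the triangle and the square, and the only responsive trees are stars. The equivalence of (ii) and (iii) is due to Barrett et al. (2004). For bipartite $F$, upper bounds of this type are due to Lovász (2011), whose Cauchy–Schwarz method we use.

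## 4 The general case: Blockmodels and other kernels

For a blockmodel, the single clique direction of each size splits according to how the clique is distributed over the blocks.

**Theorem 3 (Blockmodels).** *For each $q$ there is $n_0(q)$ such that the following hold for every interior blockmodel $f$ with $q$ blocks and every $n\ge n_0(q)$.*

*(a) With an implied constant depending only on $q$,*
$$d_n(f)=\dim\mathcal L_n(f)+1=\frac{n^q}{q!\,|\mathrm{Aut}f|}+O(n^{q-1}).$$

*(b) Some family of at most $d_n(f)+C(q)$ subgraph counts is rate optimal. Its graphs can be chosen so that each becomes a clique after deleting at most $s$ nodes, where $s$ depends on $f$ but not on $n$.*

*(c) Some summary of length two achieves exponent $2$, and every summary of length less than $d_n(f)$ loses a square.*

By (c), the best exponent is exactly $2$ at every length from $2$ to $d_n(f)-1$, and drops to $1$ at length $d_n(f)$. Outside blockmodels, polynomial length never suffices. Write $\mathrm{par}(m)$ for the number of partitions of the integer $m$.

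**Theorem 4 (All other kernels).**

*(a) Let $f$ be interior and not a blockmodel, and let $n\geq5$. Every summary of length less than $\mathrm{par}(\lfloor n/5\rfloor)-1$ loses a square. In particular, $d_n(f)\ge e^{\sqrt n}$ once $n$ exceeds an absolute constant.*

*(b) For each $n\geq2$, on a set of interior kernels that is open and dense in the supremum norm, $d_n(f)$ equals the number of connected graphs in $\mathcal H_n$.*

Together these theorems give the following.

**Corollary 1 (A characterization of blockmodels).** *For an interior kernel $f$, the sequence $d_n(f)$ is bounded by a polynomial if and only if $f$ is a blockmodel. The number of blocks is then $\lim_n\log d_n(f)/\log n$.*

## 5 Are edges, triangles and squares enough?

For the Erdős–Rényi null and $n\geq4$, Theorem 1 shows that these three counts detect every fixed alternative, and that their best exponent is exactly $2$. The following shows that they lose a square at every interior null, and that adding any number of cycles, trees or bipartite graphs does not help.

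**Corollary 2 (Cliques cannot be avoided).** *Let $f$ be interior and $3\le k\le n$. There are kernels $g_\varepsilon$ with the following property. If $N\varepsilon^2\to\infty$ and $N\varepsilon^4\to0$, the Mahalanobis test on the count of $K_k$ has power tending to one, whereas power minus size tends to zero for every test based on the average counts of all $K_k$-free graphs.*

*Moreover, a family of counts loses a square whenever at most $n-k$ of its graphs contain $K_k$.*

*Proof.* The vector $\ell_{k,1}$ equals $1$ at $K_k$ and vanishes at $K_k$-free graphs. Apply Proposition 2 to it, and then Proposition 1.

The $n-k+1$ vectors $\ell_{k,1},\dots,\ell_{n,1}$ are linearly independent and vanish at $K_k$-free graphs. If at most $n-k$ graphs of the family contain $K_k$, some nonzero combination vanishes on the whole family. Apply Proposition 2 to that combination. ∎

Taking $k=n$, even counting every graph in $\mathcal H_n$ except $K_n$ loses a square.

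## 6 Discussion

Identifying a model and testing it at the optimal rate require different subgraphs. For an interior blockmodel with $q$ blocks, a bounded number of counts does the first, while the second takes order $n^q$. If only subgraphs on at most $m<n$ nodes can be counted, our results apply with $m$ in place of $n$, the benchmark being the test that uses all those counts.

The results have limits. They concern fixed $n$ and a simple interior null. The constants in Definition 2 depend on $n$ and $f$ and may be very unfavorable, so we make no claim about moderate sample sizes. The lower bounds concern tests based on averages; a test that also uses higher sample moments of the counts is using a longer summary. Finally, we do not know whether the growth rate in Theorem 4(a) is attained by any kernel.

## APPENDIX A: Sample sizes

*Proof of Proposition 1.* Since $f$ is interior, every graph on $n$ nodes has positive null probability. Hence $\bar T-\mathbb E_fT$ always lies in the range of $\Sigma$. We may assume $T$ is not constant.

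(b) The vector $\sqrt{N_j}(\bar T-\mathbb E_{g_j}T)$ has bounded covariance, so Chebyshev's inequality gives the first claim. For the second, any subsequence has a further subsequence along which this covariance converges. Along it, $\sqrt{N_j}(\bar T-\mathbb E_fT)$ has a centered Gaussian limit by the Lindeberg–Feller theorem. This limit gives positive mass to every neighborhood of $0$.

(a) Sufficiency is (b) applied to all counts. Suppose $N_jD(g_j)^2$ is bounded along a subsequence. Graph probabilities are affine in $\Delta$, so eventually $\chi^2(G_n(f)\,\|\,G_n(g_j))\le CD(g_j)^2$. For any acceptance event $A$, Cauchy–Schwarz gives
$$\mathbb P_f(A)^2\le\mathbb P_{g_j}(A)\,e^{CN_jD(g_j)^2}.$$
So the power does not tend to one.

(c) After an affine change of coordinates, $T$ takes values in $\mathbb Z^r$ and their differences generate $\mathbb Z^r$. Under $f$, and under $g_j$ for large $j$, all these values have probabilities bounded below. The characteristic function $\varphi$ of $T$ therefore satisfies
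$$1-|\varphi(\theta)|^2\ge c\sum_{t,t'}\big(1-\cos\theta\cdot(t-t')\big)\ge c'|\theta|^2\qquad(\theta\in[-\pi,\pi]^r),$$
where $t,t'$ run over the values of $T$. Under both laws, $\sqrt{N_j}(\bar T-\mathbb E_fT)$ has the same nondegenerate Gaussian limit, with density $\phi$ say. Fourier inversion and dominated convergence give, under both laws,
$$\sup_{s\in\mathbb Z^r}\Big|N_j^{r/2}\,\mathbb P(N_j\bar T=s)-\phi\big((s-N_j\mathbb E_fT)/\sqrt{N_j}\big)\Big|\to0 .$$
Summing over bounded sets of the rescaled variable and using tightness, the total variation distance between the two laws of $\bar T$ tends to zero.

For the last assertion, one direction follows from (a) and (b). If $T$ is not rate optimal, choose $g_j$ with $D_T(g_j)<D(g_j)/j^2$ and take $N_j=\lceil j^2/D(g_j)^2\rceil$. Then $N_jD(g_j)^2\to\infty$ and $N_jD_T(g_j)^2\to0$. ∎

## APPENDIX B: Perturbations carried by cliques

Let $z$ have independent standard complex Gaussian entries, and let $M$ be a fixed Hermitian matrix. Diagonalizing $M$ gives
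$$\mathbb E\,e^{\mathrm i z^*Mz/\varepsilon}=\det(I-\mathrm iM/\varepsilon)^{-1},\quad\text{of modulus}\asymp\varepsilon^{\operatorname{rank}M}.\tag{1}$$
Suppose the off-diagonal support of $M$ is a graph without isolated nodes. If $M=\pm yy^*$, then no entry of $y$ vanishes. So $M$ has rank at least two unless that graph is complete.

**Lemma 1 (Moving one clique).** *Let $2\le k\le n$, $e=\binom k2$ and $|\beta|\le2^{1-e}/k$. There are symmetric functions $\Phi_\varepsilon$ with $|\Phi_\varepsilon|\le1$ such that $\mu_{K_k}(\Phi_\varepsilon)=\beta\varepsilon+O(\varepsilon^2)$, and $\mu_F(\Phi_\varepsilon)=O(\varepsilon^2)$ for every other $F\in\mathcal H_n$.*

*Proof.* With standard complex Gaussian features, set
$$\Phi_\varepsilon(z,z')=\cos\Big(\frac1\varepsilon\Big[2\operatorname{Re}(\bar zz')+\frac{|z|^2+|z'|^2}{k-1}\Big]+\theta\Big).$$
Write each cosine as an average of two exponentials. By (1), $\mu_F(\Phi_\varepsilon)$ is the average, over signs $\sigma_{uv}=\pm1$ on the edges of $F$, of
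$$e^{\mathrm i\theta\sum\sigma_{uv}}\det(I-\mathrm iM^\sigma/\varepsilon)^{-1}.$$
Here $M^\sigma_{uv}=\sigma_{uv}$ on edges, $M^\sigma_{uv}=0$ on non-edges, and $M^\sigma_{uu}=\sum_v\sigma_{uv}/(k-1)$. A term is $O(\varepsilon^2)$ unless $M^\sigma$ has rank one, which forces $F=K_j$ for some $j$.

If $j=2$, the determinant of $M^\sigma$ is $(k-1)^{-2}-1$, which vanishes only for $k=2$. If $j\ge3$, write $M^\sigma=\pm yy^\top$ with $y$ real. Since $|y_uy_v|=1$ for all $u\ne v$, every $y_u$ is $\pm1$. The diagonal equations then read $y_u\sum_vy_v=k$ for all $u$. So the $y_u$ are all equal and $j=k$.

The rank one terms are thus those with $F=K_k$ and $\sigma$ constant, for which $\pm M^\sigma$ is the all-ones matrix. They contribute
$$2^{1-e}\operatorname{Re}\frac{\exp(\mathrm i\theta e)}{1-\mathrm ik/\varepsilon}=-\frac{2^{1-e}}k\sin(\theta e)\,\varepsilon+O(\varepsilon^2).$$
Choose $\theta$ to make the coefficient $\beta$. ∎

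*Proof of Proposition 2.* For $k\ge2$, the vector $\ell_{k,a+t}$ is a polynomial in the constant $t$. By interpolation, $\ell_{k,a}$ is a linear combination of vectors $\ell_{k,a'}$ with $a'\ge0$. So we may write
$$v=\ell_{1,a_0}+\sum_{j=1}^J\beta_j\ell_{k_j,a_j},\qquad 2\le k_j\le n,\quad a_j\ge0 .$$
Put $b_j=a_j^{1/(k_j-1)}$. Rescaling the $a_j$ and $\beta_j$, we may assume $\sum_j\sup b_j^2\le\eta/2$. For $\kappa$ small enough, Lemma 1 provides functions $\Phi_j$ with parameters $k_j$ and $\kappa\beta_j$.

Give each node independent features $(x,\xi,z_1,\dots,z_J)$. Here $x$ has density $1+\kappa\varepsilon a_0$, $\xi$ is a uniform sign, and $z_j$ is the feature of $\Phi_j$. For small $\varepsilon$,
$$g_\varepsilon=f(x,x')+\sqrt{\kappa b\varepsilon}\,(\xi+\xi')+\sum_jb_j(x)b_j(x')\Phi_j(z_j,z_j')$$
is a kernel. Expand $\mu_F(g_\varepsilon)$ by assigning each edge to one summand. Let $S_0$ be the edges assigned to the second summand, and $S_j$ those assigned to $\Phi_j$. Each term factors into a bounded integral over the $x$'s, an integral over the $\xi$'s, and the numbers $\mu_{S_j}(\Phi_j)$.

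The $\xi$ factor vanishes if $|S_0|$ is odd or $S_0$ consists of two disjoint edges. It equals $\kappa b\varepsilon$ for two adjacent edges, and is $O(\varepsilon^2)$ if $|S_0|\ge4$. So every nonempty class contributes a factor $O(\varepsilon)$, and terms with two nonempty classes are $O(\varepsilon^2)$. Up to $O(\varepsilon^2)$, the remaining terms are as follows.

- With all classes empty, we get $\mu_F(f)+\kappa\varepsilon\ell_{1,a_0}(F)$.
- With only $S_0$ nonempty, we get $\kappa b\varepsilon\ell_\wedge(F)$.
- With only $S_j$ nonempty, it must be a $k_j$-clique. Each of its nodes then carries the weight $b_j^{k_j-1}=a_j$, and we get $\kappa\beta_j\varepsilon\ell_{k_j,a_j}(F)$.

This proves the expansion. If $T$ is shorter than the stated dimension, $A_T$ annihilates some nonzero $v+b\ell_\wedge$. Changing its sign if necessary makes $b\ge0$, and the expansion shows that $T$ loses a square. ∎

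**Lemma 2 (One more direction).** *If $f$ is an interior blockmodel with $q$ blocks and $n\ge2q+1$, then $\ell_\wedge\notin\mathcal L_n(f)$.*

*Proof.* Let $\deg_g(x)=\int g(x,y)dy$. Let $R$ be the monic polynomial with a simple root at each of the at most $q$ values of $\deg_f$. Then $\int R(\deg_g)^2$ is an affine combination of densities of stars with at most $2q$ leaves, and it vanishes at $f$. So it equals $\lambda(\Delta(g))$ for a linear form $\lambda$.

Since $\lambda(\Delta(g))\ge0$, Proposition 2 applied to $\pm v$ shows that $\lambda$ vanishes on $\mathcal L_n(f)$. For $g=f+\sqrt\varepsilon(\xi+\xi')$ we have $\deg_g=\deg_f+\sqrt\varepsilon\,\xi$ and $\Delta(g)=\varepsilon\ell_\wedge+O(\varepsilon^2)$. Hence $\lambda(\ell_\wedge)=\int R'(\deg_f)^2>0$. ∎

## APPENDIX C: The Erdős–Rényi null

We identify a bounded symmetric function $U$ with its integral operator, and write $U^{(k)}$ for the kernel of its $k$-th power. Thus $\mu_{C_4}(U)=\|U^{(2)}\|_2^2\ge\|U\|_{\rm op}^4$ and $\mu_{P_3}(U)=\|U1\|_2^2$.

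**Lemma 3 (Only cliques can be large).** *Let $|U|\le1$, let $S\in\mathcal H_n$, and attach a measurable set $A_u$ to each node of $S$. Suppose that $\mu_{C_4}(U)\le\tau$ and $\|U1_{A_u}\|_2^2\le\tau$ for all $u$. Then*
$$\Big|\int\prod_{uv\in S}U(x_u,x_v)\prod_u1_{A_u}(x_u)\,dx_u\Big|$$
*is at most $\tau^{1/2}$, and is at most $\tau$ if $S$ is not complete.*

*Proof.* Integrating out a node $u$ of degree $d$ produces the function
$$\gamma_u=\int_{A_u}\prod_{v\sim u}U(y,x_v)\,dy,\qquad\|\gamma_u\|_2^2=\iint_{A_u^2}U^{(2)}(y,y')^d\,dy\,dy'\le\tau .\tag{2}$$
Indeed, the double integral equals $\|U1_{A_u}\|_2^2$ if $d=1$, and is at most $\mu_{C_4}(U)$ if $d\ge2$. All other factors are bounded by one, which gives the first bound. If $u$ and $v$ are not adjacent, we can integrate out both and obtain the bound $\|\gamma_u\|_2\|\gamma_v\|_2$. ∎

In the rest of this appendix, $U=g-p$ and $\tau=\max\{\mu_{P_3}(U),\mu_{C_4}(U)\}$. The vector $(\mu_F(U))_{F\in\mathcal H_n}$ is an invertible linear image of $\Delta(g)$, so its norm is $\asymp D(g)$.

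*Proof of Theorem 1.* Let $\delta$ be the larger of $|\mu_{K_2}(g)-p|$ and $|\mu_{C_4}(g)-p^4|$. We have $\|g1\|_2^2\le\mu_{C_4}(g)^{1/2}\le p^2+\delta/p^2$, and so
$$\mu_{P_3}(U)=\|g1\|_2^2-2p\mu_{K_2}(g)+p^2=O(\delta).$$
Also $|\mu_{P_4}(U)|=|\langle U1,U(U1)\rangle|\le\mu_{P_3}(U)$, and
$$\mu_{C_4}(g)-p^4=4p^3\mu_{K_2}(U)+2p^2\mu_{K_2}(U)^2+4p^2\mu_{P_3}(U)+4p\mu_{P_4}(U)+\mu_{C_4}(U).$$
Hence $\tau=O(\delta)$. Lemma 3 gives $D(g)=O(\sqrt\delta)$, which is (b).

Expanding $g=p+U$ and using Lemma 3 again,
$$\Delta(g)=\sum_{k=2}^n\mu_{K_k}(U)\,\ell_{k,1}+O(\delta).$$
The matrix $(\ell_{k,1}(K_j))_{j,k}$ is triangular with unit diagonal. So, for the summary in (a), all $\mu_{K_k}(U)$ are $O(D_T(g))$, and so is $D(g)$. Triangularity also gives $\dim\mathcal L_n(f)\ge n-1$. Lemma 2 and Proposition 2 then complete (a).

Sufficiency in (c) is Lemma 3. For necessity, we give for each listed graph a perturbation whose density for that graph dominates all others.

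- For $K_k$, take $U=\eta\Phi_\varepsilon$ from Lemma 1, with $\beta\ne0$.
- For $P_3$, take $U=\sqrt\varepsilon(\xi+\xi')$. Then $\mu_{P_3}(U)=\varepsilon$, and all other densities are $O(\varepsilon^2)$.
- For $C_4$, take $U=\varepsilon(\xi_1\xi_1'-\xi_2\xi_2')$ with independent uniform signs. Densities vanish for graphs with a leaf and, by exchanging $\xi_1$ and $\xi_2$, for graphs with an odd number of edges. Thus $\mu_{C_4}(U)=2\varepsilon^4$, and all other densities are $O(\varepsilon^6)$. ∎

*Proof of Theorem 2.* **The bound when (ii) fails.** This also proves that (i) implies (ii). If $F$ is disconnected, then $\mu_F(U)=O(D(g)^2)$. Otherwise we use (2) with every $A_u$ the whole space, together with $\|U\|_{\rm op}\le\tau^{1/4}$ and $\tau=O(D(g))$.

Suppose $F$ has an induced path $abcd$. Integrate out $a$ and $d$, and fix the features of the nodes outside the path. The integral over $x_b,x_c$ is at most
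$$\|U\|_{\rm op}\,\|\gamma_a\|_{L^2(dx_b)}\,\|\gamma_d\|_{L^2(dx_c)}$$
in absolute value. Cauchy–Schwarz over the remaining features gives $|\mu_F(U)|\le\tau^{5/4}$.

Suppose instead that $F$ has pairwise nonadjacent nodes $a,b,c$ and a further node $y$ adjacent to $a$ but not to $c$. As a function of $x_y$, $\gamma_a$ is the image under $U$ of a function bounded by one, so $\|\gamma_a\|_{L^2(dx_y)}\le\tau^{1/4}$. Since $\gamma_c$ does not depend on $x_y$,
$$|\mu_F(U)|\le\int|\gamma_a\gamma_b\gamma_c|\le\tau^{1/4}\int|\gamma_c|\,\|\gamma_b\|_{L^2(dx_y)}\le\tau^{5/4}.$$

It remains to check that (ii) holds if neither configuration occurs. In that case the complement of $F$ has no induced $P_4$, and in the complement a node adjacent to one corner of a triangle is adjacent to all three. In a component containing a triangle, a maximal clique containing that triangle therefore has no outside neighbor, so the component is complete. A triangle-free component is bipartite, because a shortest odd cycle would contain an induced $P_4$. Its diameter is at most two, so it is complete bipartite or a single node.

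**(ii) implies (iii).** We assign numbers $\zeta_u\in\mathbb C$ to the nodes. Each complete component of the complement receives its own number of modulus one. Each other component receives its own real $r>1$, with $\zeta_u=r$ on one side and $\zeta_u=1/r$ on the other. Then $M_{uv}=1-\bar\zeta_u\zeta_v$ is as required.

**(iii) implies (i).** Lemma 1 covers complete $F$. Otherwise the given matrix $M$ has rank two. Choose reals $c_{uv}$, indexed by ordered adjacent pairs, with $\sum_vc_{uv}=M_{uu}$. Let features be pairs $(u,z)$, with $u$ a uniform node of $F$ and $z$ standard complex Gaussian. For $uv\in F$ set
$$U\big((u,z),(v,z')\big)=\eta\cos\Big(\frac{2\operatorname{Re}(M_{uv}\bar zz')+c_{uv}|z|^2+c_{vu}|z'|^2}\varepsilon+\theta_{uv}\Big),$$
with $\theta_{uv}=\theta_{vu}$, and set $U=0$ otherwise.

For $S\in\mathcal H_n$, the density $\mu_S(U)$ is a finite sum, over homomorphisms $S\to F$ and edge signs, of bounded multiples of $\det(I-\mathrm iM'/\varepsilon)^{-1}$. Each $M'$ is Hermitian with off-diagonal support $S$. If $S$ is not complete, $M'$ has rank at least two.

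If $S$ is complete, the homomorphism identifies it with a clique $Q$ of $F$. Since $F$ is connected and not complete, some $u\in Q$ has a neighbor outside $Q$. Fix another $v\in Q$. The minor $M'_{uu}M'_{vv}-|M_{uv}|^2$ is a polynomial on the affine space of admissible $c$. It is not identically zero, since we can take $c_{uv'}=0$ for all $v'\in Q\setminus\{u\}$. Fix $c$ at which none of these finitely many polynomials vanishes. By (1), $\mu_S(U)=O(\varepsilon^2)$ for all $S\in\mathcal H_n$, uniformly in $\theta$.

Finally, view $\mu_F(U)$ as a trigonometric polynomial in $\theta$. A term contributes to the coefficient of $\exp(\mathrm i\sum_{uv\in F}\theta_{uv})$ only if its homomorphism uses each edge of $F$ exactly once, with a plus sign. Such a homomorphism is an automorphism. The coefficient is therefore a fixed positive multiple of $\det(I-\mathrm iM/\varepsilon)^{-1}$, of modulus $\asymp\varepsilon^2$. So for each $\varepsilon$, some $\theta$ gives $|\mu_F(U)|\asymp\varepsilon^2\asymp D(p+U)$. ∎

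## APPENDIX D: Blockmodels

Throughout, $f$ is an interior blockmodel with $q$ blocks.

### D.1 Two statistics

We use sums of squares of rooted densities, as in the forcing proofs of Lovász and Sós (2008) and Grzesik et al. (2024). What we need in addition is an error bound linear in that sum of squares.

A *pattern* is a finite linear combination of graphs sharing a list of pairwise nonadjacent roots. Its value at a kernel $g$ is the function of the roots' features obtained by integrating out the other nodes. Patterns are closed under sums, products and integration of a root. They are also closed under $X\mapsto\int g(x,y)X(\dots,y)\,dy$, where $x$ is a new root. None of these operations creates a multiple edge.

The function
$$\rho_g(x,x')=\|g^{(2)}(x,\cdot)-g^{(2)}(x',\cdot)\|_2^2=g^{(4)}(x,x)+g^{(4)}(x',x')-2g^{(4)}(x,x')\tag{3}$$
is a pattern. The operator $f$ is injective on its range, which contains its rows. So $\rho_f$ vanishes exactly on pairs from the same block. Choose a polynomial $R$ equal to $1$ at $0$ and to $0$ at the other values of $\rho_f$, and put $e_g=R(\rho_g)$. Then $e_f(x,x')$ is the indicator that $x$ and $x'$ share a block.

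For $z=(z_1,\dots,z_q)$, put $h_i=e_g(z_i,\cdot)$ and
$$\omega_g(z)=\prod_{i<j}\big(1-e_g(z_i,z_j)\big)\prod_iR_i\Big(\int h_i\Big)\prod_{i\le j}R_{ij}\big(\langle h_i,gh_j\rangle\big).$$
Here the polynomial $R_i$ equals $1$ at $\pi_i$ and $0$ at the other values among the block sizes. Likewise $R_{ij}$ equals $1$ at $\pi_i\pi_jB_{ij}$ and $0$ at the other values of this form. Thus $\omega_f(z)$ is the indicator that, for some $\sigma\in\mathrm{Aut}f$, we have $z_i\in I_{\sigma(i)}$ for all $i$.

Let $r_g(z)$ be the sum of the squared $L^2$ norms of the following residuals, over all $i$ and $j$:
$$h_i^2-h_i,\qquad\sum_ih_i-1,\qquad\int h_i-\pi_i,\qquad gh_j-\pi_j\sum_iB_{ij}h_i,\qquad g^{(2)}-\sum_{i,j,l}B_{il}\pi_lB_{lj}\,h_i\otimes h_j .\tag{4}$$
Define
$$\Omega(g)=\int\omega_g(z)^2\,dz,\qquad\Lambda(g)=\int\omega_g(z)^2\,r_g(z)\,dz .$$
Then $\Omega(f)>0$. All residuals vanish when $g=f$ and $\omega_f(z)\ne0$, so $\Lambda(f)=0$.

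We may assume that $\Omega(f+\varepsilon)$ has nonzero derivative at $\varepsilon=0$. Otherwise replace $\omega_g$ by $\mu_{K_2}(g)\omega_g$, which makes the derivative positive and only multiplies $\omega_f$ by a positive constant.

The degrees of the interpolating polynomials can be bounded in terms of $q$. So $\Omega$ and $\Lambda$ are affine combinations of the $\mu_F(g)$, $F\in\mathcal H_{n_0}$, for some $n_0=n_0(q)\ge2q+1$.

**Lemma 4 (Expansion at a blockmodel).** *If $\Omega(g)\ge\Omega(f)/2$ and $\Lambda(g)=\delta$, then $\Delta(g)=v+O(\delta)$ for some $v\in\mathcal L_n(f)$ with $\|v\|=O(\sqrt\delta)$.*

*Proof.* **Finding the blocks.** There is a point $z$ with $r_g(z)\le\Lambda(g)/\Omega(g)=O(\delta)$. Fix it, so that every residual in (4) has norm $O(\sqrt\delta)$. Both $\delta$ and the functions $h_i$ are bounded uniformly in $g$.

Rounding $h_i$ to the nearer of $0$ and $1$ changes it by at most $2|h_i^2-h_i|$. By the first two residuals, the rounded values sum to one outside a set of measure $O(\delta)$. Assigning that set to the first class, we obtain a partition $A_1,\dots,A_q$ with $\|h_i-1_{A_i}\|_2=O(\sqrt\delta)$.

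Let $\pi_i'$ be the measure of $A_i$, let $f'=\sum_{i,j}B_{ij}1_{A_i}\otimes1_{A_j}$, and let $U=g-f'$. The last three residuals give
$$\|\pi'-\pi\|+\sum_j\|U1_{A_j}\|_2+\|g^{(2)}-f'^{(2)}\|_2=O(\sqrt\delta).$$
As operators, $U^{(2)}=g^{(2)}-f'^{(2)}-Uf'-f'U$, and $Uf'=\sum_{i,j}B_{ij}(U1_{A_i})\otimes1_{A_j}$. Hence $\mu_{C_4}(U)=\|U^{(2)}\|_2^2=O(\delta)$. So Lemma 3 applies to $U$ and the sets $A_i$ with $\tau=O(\delta)$.

**Expanding the densities.** For a clique $Q$ of $F$ and $c\in[q]^Q$, put
$$\Theta_{F,Q}(c;\pi)=\sum_{\tilde c}\ \prod_{u\notin Q}\pi_{\tilde c_u}\prod_{uv\in F,\ \{u,v\}\not\subset Q}B_{\tilde c_u\tilde c_v},$$
where $\tilde c$ runs over the extensions of $c$ to all nodes of $F$. With $w_i=\int_{I_i}a$, we have
$$\ell_{k,a}(F)=\sum_{|Q|=k}\ \sum_{c\in[q]^Q}\Theta_{F,Q}(c;\pi)\prod_{u\in Q}w_{c_u}.\tag{5}$$

Expand $\mu_F(f'+U)$ according to the set $S$ of edges that carry $U$ and the class of each node. The terms with $S$ empty sum to $\mu_F(f')$, a polynomial in $\pi'$. By Taylor's formula this is $\mu_F(f)+\ell_{1,a}(F)+O(\delta)$, where $a$ has block integrals $w=\pi'-\pi$.

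By Lemma 3, the terms in which $S$ is nonempty and is not the edge set of a clique are $O(\delta)$. The terms in which $S$ is a $k$-clique sum to
$$\sum_{|Q|=k}\ \sum_{c\in[q]^Q}\Theta_{F,Q}(c;\pi')\,Y_k(c),\qquad Y_k(c)=\int\prod_{u<v}U(x_u,x_v)\prod_{u=1}^k1_{A_{c_u}}(x_u)\,dx_u .$$
The array $Y_k$ is symmetric, does not depend on $F$, and is $O(\sqrt\delta)$ by Lemma 3. Replacing $\pi'$ by $\pi$ therefore costs $O(\delta)$. Symmetric arrays are spanned by the arrays $w^{\otimes k}$, so by (5) the resulting vector lies in $\mathcal L_n(f)$. ∎

### D.2 The dimension of $\mathcal L_n(f)$

The *profile* of $F$ is the sequence $\Pi_F=(\Pi_F^1,\Pi_F^2,\dots)$ of functions $\Pi_F^k(a)=\ell_{k,a}(F)$. Let $\mathcal V_n$ be the span of the profiles of the graphs in $\mathcal H_n$. Since row rank equals column rank, $\dim\mathcal V_n=\dim\mathcal L_n(f)$. This holds for any kernel $f$.

**Lemma 5 (Counting profiles).** *For the blockmodel $f$, $\dim\mathcal V_n=n^q/(q!\,|\mathrm{Aut}f|)+O(n^{q-1})$, with a constant depending only on $q$. There is $s=s(f)$ such that, for every $n$, $\mathcal V_n$ is spanned by profiles of graphs in $\mathcal H_n$ that become cliques after deleting at most $s$ nodes.*

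*Proof.* Let $o_k$ be the number of $\mathrm{Aut}f$-orbits of monomials of degree $k$ in $w_1,\dots,w_q$. By (5), for $k\ge2$, $\Pi_F^k$ is a homogeneous invariant polynomial of degree $k$ in $w$. Hence
$$\dim\mathcal V_n\le q-1+\sum_{k=2}^no_k .$$

For the lower bound, we read the blocks of $k$ roots using a number of extra nodes that does not depend on $k$. For $i\ne l$, choose $j(i,l)$ with $B_{i,j(i,l)}\ne B_{l,j(i,l)}$. Introduce variables $y^t_{il}$ for $t\in\{1,2\}$, and set
$$\chi_i^t(x)=\prod_{l\ne i}\frac{f(x,y^t_{il})-B_{l,j(i,l)}}{B_{i,j(i,l)}-B_{l,j(i,l)}} .$$
If $\sigma\in\mathrm{Aut}f$ and every $y^t_{il}$ lies in $I_{\sigma(j(i,l))}$, then $\chi_i^t$ is the indicator of $I_{\sigma(i)}$. Split $[k]$ into two groups of size at most $\lceil k/2\rceil$, and let $t(u)$ be the group of $u$. For $c\in[q]^k$,
$$\int\omega_f(z)\prod_{t,\,i\ne l}e_f(z_{j(i,l)},y^t_{il})\prod_{u=1}^k\chi^{t(u)}_{c_u}(x_u)\,dy\,dz=C\sum_{\sigma\in\mathrm{Aut}f}\prod_{u=1}^k1_{I_{\sigma(c_u)}}(x_u)$$
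for some $C>0$.

The left side is a pattern with roots $x_1,\dots,x_k$. Each of its graphs has at most $n_1=n_1(q)$ other nodes, and each of those is adjacent to at most $\lceil k/2\rceil$ roots. In every such graph, join the roots into a clique. If $k\ge k_0:=2n_1+2$, the other nodes have degree less than $k-1$, so the roots form the only clique with $k$ or more nodes.

For $k_0\le k\le n-n_1$, we have thus produced an element of $\mathcal V_n$ whose components above $k$ vanish and whose $k$-th component is the orbit sum $C\sum_\sigma\prod_uw_{\sigma(c_u)}$. Orbit sums form a basis of the invariant polynomials of degree $k$. Therefore
$$\dim\mathcal V_n\ge\sum_{k=k_0}^{n-n_1}o_k .$$

There are $n^q/q!+O(n^{q-1})$ monomials of degree at most $n$. A monomial fixed by a nontrivial permutation has two equal exponents, and there are $O(n^{q-1})$ of those. So both bounds are as claimed.

For the second assertion, the elements of $\bigcup_n\mathcal V_n$ whose components vanish from $k_0$ on form a finite dimensional space. This space is contained in $\mathcal V_{n_2}$ for some $n_2=n_2(f)$. Take $s=\max(n_1,n_2)$. The assertion is trivial for $n\le s$, so let $n>s$ and $F\in\mathcal H_n$.

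If $F$ has a clique with more than $n-n_1$ nodes, it already has the required form. Otherwise, subtract the elements constructed above from $\Pi_F$, in decreasing order of $k$, until all components from $k_0$ on vanish. The remainder lies in $\mathcal V_{n_2}$. Every graph used has the required form. ∎

### D.3 Proof of Theorem 3

Let $m=\dim\mathcal L_n(f)$. By Proposition 2 and Lemma 2, every summary of length at most $m$ loses a square.

Let $T$ be any summary such that $\Omega(g)-\Omega(f)$ and $\Lambda(g)$ are linear functions of $A_T\Delta(g)$. When $D_T(g)$ is below a small constant, Lemma 4 gives
$$\Delta(g)=v+O(D_T(g)),\qquad v\in\mathcal L_n(f),\quad\|v\|=O\big(D_T(g)^{1/2}\big).\tag{6}$$
When $D_T(g)$ is above that constant, $D(g)\le1=O(D_T(g))$. So every such $T$ achieves exponent $2$. This includes the summary of length two given by $\Omega$ and $\Lambda$.

If moreover $A_T$ is injective on $\mathcal L_n(f)$, applying it to (6) gives $\|v\|=O(D_T(g))$. Then $T$ is rate optimal.

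The linear form defined by $\Omega$ is nonzero at $\ell_{2,1}$, since its value there is the derivative of $\Omega(f+\varepsilon)$ at zero. Extend it to $m$ linear forms that are jointly injective on $\mathcal L_n(f)$, and add the form defined by $\Lambda$. This is a rate optimal summary of length $m+1$. With Lemma 5, parts (a) and (c) follow.

For (b), use Lemma 5 to choose $m$ graphs of the required form whose profiles are a basis of $\mathcal V_n$. A vector of $\mathcal L_n(f)$ that vanishes at these graphs is zero. Add all graphs in $\mathcal H_{n_0}$, and increase $s$ to $n_0$ if necessary. The resulting counts meet both conditions above. ∎

## APPENDIX E: Other kernels

*Proof of Theorem 4(a).* Put $s(x)=f^{(2)}(x,\cdot)\in L^2[0,1]$, as in the similarity metric of Lovász and Szegedy (2010). This is the image of the row $f(x,\cdot)$ under the compact operator $f$. So the law of $s(x)$ has compact support $\mathcal S$.

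Almost every row is orthogonal to the null space of the operator, so $s(x)$ determines the row outside a null set. If $\mathcal S$ were finite, $f$ would have finitely many distinct rows up to null sets, and by symmetry would be a blockmodel. Hence $\mathcal S$ is infinite and has an accumulation point $s_0$. Let $m=\lfloor n/5\rfloor$, and choose $s_1,\dots,s_m\in\mathcal S$ at distinct positive distances from $s_0$.

With $\rho_f$ as in (3), define
$$\psi_j(a)=\iint\rho_f(x,x')^j\,a(x)a(x')\,dx\,dx',\qquad j=1,\dots,m .$$
We claim these functions of $a$ are algebraically independent. Take $a=\sum_{i=0}^mw_ia_i$ with $w_0=1$, where $a_i$ is the indicator of $\{x:\|s(x)-s_i\|_2<r\}$, normalized to have integral one. As $r\to0$,
$$\psi_j(a)\to\sum_{i,l=0}^mw_iw_l\|s_i-s_l\|_2^{2j},$$
and any polynomial relation among the $\psi_j$ passes to these limits. Their Jacobian in $(w_1,\dots,w_m)$ at zero is $(2\|s_i-s_0\|_2^{2j})_{i,j}$, an invertible Vandermonde matrix. So their range contains an open set, which proves the claim.

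Take a partition $m=j_1+\dots+j_t$ with $t\ge2$. By (3), $\psi_{j_1}\cdots\psi_{j_t}$ is the integral of a pattern with $2t$ roots against $a^{\otimes2t}$. Each graph of this pattern has $3m$ other nodes, all of degree two, and $3m+2t\le n$ nodes in total. Join the roots into a clique. Since $2t\ge4$, this is the only clique with $2t$ or more nodes.

So $\mathcal V_n$ has an element whose component $2t$ is $\psi_{j_1}\cdots\psi_{j_t}$ and whose higher components vanish. Elements from distinct partitions are linearly independent: in a relation among them, the top component would give a polynomial relation among the $\psi_j$. Thus $\dim\mathcal L_n(f)\ge\mathrm{par}(m)-1$, and Proposition 2 applies.

Finally, $\log\mathrm{par}(m)\sim\pi\sqrt{2m/3}$ (Hardy and Ramanujan, 1918), and $\pi\sqrt{2/15}>1$. ∎

*Proof of Theorem 4(b).* Let $F_1,\dots,F_m$ be the connected graphs in $\mathcal H_n$. Densities multiply over components, so these $m$ counts are rate optimal.

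The functions $\mu_{F_i}$ are linearly independent (Erdős et al., 1979). So there are kernels $h_1,\dots,h_m$ for which the matrix $(\mu_{F_i}(h_j))$ is invertible. Let $h$ be the block diagonal kernel with these $m$ blocks, each of measure $1/m$. Rescaling the values of its $j$-th block changes $\mu_{F_i}$ at rate $e_i\,m^{-|F_i|}\mu_{F_i}(h_j)$, where $F_i$ has $e_i$ edges and $|F_i|$ nodes. Hence the $L^2$ gradients of the $\mu_{F_i}$ are linearly independent at $h$.

The Gram determinant of these gradients is continuous in the supremum norm. Along the segment $(1-t)f+th$ it is a polynomial in $t$, nonzero at $t=1$. So it is nonzero on an open dense set of interior kernels.

At a kernel $f$ in this set, $\Delta(f+\varepsilon u)=\varepsilon Ju+O(\varepsilon^2)$ for bounded symmetric $u$, where the linear map $J$ has rank at least $m$. If $T$ has length less than $m$, some $u$ satisfies $Ju\ne0$ and $A_TJu=0$. Then $T$ loses a square. ∎
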